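# Limits of identifiability of causal CARMA random fields from axial variograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the variogram on the coordinate axes determines a causal CARMA$(p,q)$ random field on $\mathbb R^d$. We consider regular parameters: the eigenvalues are simple, are not aliased, and all appear in the axial variogram. Klüppelberg and Pham stated that at most $2^p$ such parameters share an axial variogram. We disprove this in every dimension $d\ge2$ by constructing a continuum of them, for $q=p-1$ and every even $p\ge4$ ($p\ge6$ if $d=2$). In the plane, we show that all regular parameters of order $(p,q)$ are identified up to sign if and only if $p\ge2q+1$. In dimension $d$, this property fails whenever $q\ge1$ and $p\le2q+\kappa d$, where $\kappa>0$ is an absolute constant.

## 1 Introduction

Continuous-time autoregressive moving average (CARMA) processes have been extended to $\mathbb R^d$ in several ways. Brockwell and Matsuda [4] constructed isotropic fields, Pham [9] constructed causal fields, and Berger [2] connected these classes through stochastic partial differential equations. This article concerns the causal field

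$$Y(t)=\int_{\mathbb R^d}g(t-s)\,\Lambda(\mathrm ds),\qquad g(s)=b^\top e^{A_1s_1}\cdots e^{A_ds_d}\mathbf e_p\,\mathbb 1_{\{s\ge0\}},\tag{1.1}$$

with companion matrices $A_1,\dots,A_d\in\mathbb R^{p\times p}$ and a homogeneous Lévy basis $\Lambda$.

Klüppelberg and Pham [7] estimate $b$ and the eigenvalues of the $A_i$ by a weighted least squares (WLS) fit of the variogram. Their limit theorem assumes that the chosen lags identify the parameter. For lags on the principal axes and regular parameters (Definition 2.2), they prove identifiability up to the sign of $b$ in three cases:

- CAR$(p)$ fields in any dimension;
- planar CARMA$(3,1)$ fields;
- planar CARMA$(2,1)$ fields with $\det A_1\neq\det A_2$, a condition which they show cannot be dropped.

They report that their linearization fails for CARMA$(3,2)$. For general $(d,p,q)$, their Theorem 4.6 states that at most $2^p$ parameters generate the same axial ordinates. This would give algebraic identifiability (cf. [1]) at every regular parameter. Our statement numbers refer to the arXiv version of [7] of February 2019. We know of no later published work on this question. For the first-order planar autoregression on a lattice, a related identification problem is treated by Shklyar [10].

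We first show that the bound $2^p$ cannot be replaced by any finite number. In every dimension $d\ge2$ there are ellipses of vectors $b$ along which the axial variogram is constant. A WLS criterion built on axial lags is then constant along the ellipse for every sample. An explicit example on $\mathbb R^3$ shows that assuming invertibility does not remove the problem. In the plane, the bound does hold when $A_1$ has real eigenvalues, and it is then sharp for $q=p-1$.

We next ask which orders behave like CAR$(p)$ and planar CARMA$(3,1)$, in that every regular parameter is identified. In the plane, these are exactly the orders with $p\ge2q+1$. We also determine all exceptional pairs $(A_1,A_2)$ for $p=2q$ and for CARMA$(3,2)$.

In higher dimensions we prove a lower bound. If $q\ge1$, the same property requires $p>2q+\kappa d$ with an absolute constant $\kappa>0$, and it requires $p>2q+1$ once $d\ge4$. Thus the CAR orders are the only ones that have it in every dimension. We do not obtain a matching sufficient condition for $d\ge3$. Our counterexamples have special eigenvalue configurations and do not contradict identifiability at generic parameters.

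Section 2 fixes the setting. Section 3 constructs the ellipses, Section 4 treats the plane, and Section 5 proves the lower bound in arbitrary dimension.

We write $\mathbf i$ for the imaginary unit, $\mathbf e_i$ for the unit vectors, $\mathbb R_+=[0,\infty)$ and $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\}$. Using $\xi(z)=(1,z,\dots,z^{p-1})^\top$, we identify a vector $b$ with the polynomial $b(z)=b^\top\xi(z)$, and a symmetric matrix $K$ with $K(z,w)=\xi(z)^\top K\xi(w)$. For polynomials $u,v$ we set $(u\odot v)(z,w)=u(z)v(w)+v(z)u(w)$.

## 2 Preliminaries

**Definition 2.1** A monic real polynomial is *admissible* if its roots are simple and have negative real parts. For $0\le q<p$, a *CARMA$(p,q)$ parameter* is a tuple $\theta=(b,a_1,\dots,a_d)$, where $b$ is a real polynomial of degree exactly $q$ and the $a_i$ are admissible of degree $p$. Its field is (1.1), with $A_i$ determined by

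$$A_i\xi(z)=z\xi(z)-a_i(z)\mathbf e_p.\tag{2.1}$$

**Assumption A** Throughout, $d\ge2$, the basis $\Lambda$ has mean zero and variance one, and a grid size $\Delta>0$ is fixed.

The autocovariance of $Y$ is $\gamma(t)=\int g(s+t)g(s)\,\mathrm ds$, and its variogram is $\psi(t)=2(\gamma(0)-\gamma(t))$. Diagonalizing $A_i$ gives

$$\gamma(\tau\mathbf e_i)=\sum_{\lambda:\,a_i(\lambda)=0}d_i^*(\lambda)e^{\lambda|\tau|},\qquad\tau\in\mathbb R,$$

where the $d_i^*(\lambda)$ are the coefficients of Lemma 4.2 in [7]. The ordinates used there are

$$S(\theta)=\big(\psi(j\Delta\mathbf e_i):\ i=1,\dots,d,\ j=0,\dots,2p+1\big).$$

**Definition 2.2** A parameter is *regular* if $|\operatorname{Im}\lambda|<\pi/\Delta$ and $d_i^*(\lambda)\ne0$ for every $i$ and every root $\lambda$ of $a_i$. The order $(p,q)$ is *axially identifiable on $\mathbb R^d$* if any two regular parameters of this order with $S(\theta)=S(\tilde\theta)$ satisfy $\tilde b=\pm b$ and $\tilde a_i=a_i$ for all $i$.

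Regularity is exactly the hypothesis of Theorem 4.6 in [7]. The next lemma is essentially contained in the proof of Theorem 4.4 there.

**Lemma 2.3.** *Two regular parameters of the same order satisfy $S(\theta)=S(\tilde\theta)$ if and only if $a_i=\tilde a_i$ for all $i$ and $\gamma=\tilde\gamma$ on all principal axes.*

**Proof.** The sequence $(\psi-\tilde\psi)(j\Delta\mathbf e_i)$, $j\ge0$, is a combination of at most $2p+1$ distinct geometric sequences. If its first $2p+2$ terms vanish, so do all coefficients. The map $\lambda\mapsto e^{\lambda\Delta}$ is injective on the permitted half-strip and omits the value $1$. Since no $d_i^*(\lambda)$ vanishes, the roots and their coefficients agree. The converse is clear. ∎

In particular, every order $(p,0)$ is axially identifiable, because $\gamma(0)$ then determines $b_0^2$. Most of our examples have equal matrices $A_i$. For $\mu\in\mathbb H^m$ put

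$$G(\mu)=\big((\mu_j+\mu_k)^{-d}\big)_{j,k=1}^m.$$

If the $\mu_j$ are real and distinct, this is the Gram matrix of the functions $e^{-\mu_j(s_1+\dots+s_d)}$ in $L^2(\mathbb R_+^d)$, so it is positive definite.

**Lemma 2.4.** *Let $a_1=\dots=a_d=a=\prod_{k=1}^p(z+\mu_k)$, write $b/a=\sum_kc_k/(z+\mu_k)$, and let $G=G(\mu)$. With $t^\pm=\sum_i\max(\pm t_i,0)$, we have*

$$\gamma(t)=\sum_{j,k}c_jc_kG_{jk}\,e^{-\mu_jt^+-\mu_kt^-}.\tag{2.2}$$

*In particular,*

$$d_i^*(-\mu_j)=c_j(Gc)_j=\frac{(-1)^{d-1}}{(d-1)!}\,\frac{b(-\mu_j)}{a'(-\mu_j)}\,\Big(\frac ba\Big)^{(d-1)}(\mu_j).\tag{2.3}$$

**Proof.** By (2.1), $b^\top(zI-A_1)^{-1}\mathbf e_p=b(z)/a(z)$. Hence $g(s)=\sum_kc_ke^{-\mu_k(s_1+\dots+s_d)}$ on $\mathbb R_+^d$, as in Proposition 3.8 of [9]. Integration gives (2.2), and (2.3) follows. ∎

**Remark 2.5** We use three consequences in the setting of Lemma 2.4.

1. Real polynomials $b$ of degree less than $p$ correspond bijectively to vectors $c$ with $c_k=\bar c_j$ whenever $\mu_k=\bar\mu_j$. The coefficient of $z^{p-1}$ in $b$ is $\sum_kc_k$.
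2. Replacing $\mu$ by $\epsilon\mu$, with $\epsilon>0$ and $c$ fixed, preserves $\deg b$ and multiplies (2.3) by $\epsilon^{-d}$. The condition $|\operatorname{Im}\lambda|<\pi/\Delta$ can therefore be arranged at the end of each construction.
3. The axes determine $\gamma$ on all of $\mathbb R_+^d$, so further lags in this orthant add no information. The lags with components of both signs determine $cc^\top$, and thus $\pm b$.

## 3 Failure of algebraic identifiability

The idea is to find a complex-valued field $V$ with $\mathbb E[V(t)V(0)]=0$ on the axes. The axial covariance of $\operatorname{Re}(e^{-\mathbf i\phi}V)$ is then independent of $\phi$. By (2.3), such a field comes from a null vector of $G(\mu)$ with complex $\mu$.

**Lemma 3.1.** *Let $d\ge3$ and $m\ge2$, or let $d=2$ and $m\ge3$. There is a vector $\mu\in\mathbb H^m$ with distinct entries such that $\ker G(\mu)=\mathbb C\alpha$, where all $\alpha_k\ne0$ and $\sum_k\alpha_k\ne0$.*

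**Proof.** *The case $d\ge3$, $m=2$.* Choose $\sigma$ with $\sigma+\sigma^{-1}=2e^{\mathbf i\pi/d}$, and let $\mu=(\sigma,\sigma^{-1})$. The two real parts have the same sign and a positive sum, so $\mu\in\mathbb H^2$. Also $|\sigma|\ne1$, because $\sigma+\sigma^{-1}$ is not real. Now

$$G(\mu)=2^{-d}\begin{pmatrix}\sigma^{-d}&-1\\-1&\sigma^d\end{pmatrix},$$

and $\alpha=(\sigma^d,1)^\top$ has the required properties.

*The case $d=2$, $m=3$.* We have

$$\det\big((s+j+k)^{-2}\big)_{j,k=-1}^{1}=\frac{8\,(3s^6-12s^4+9s^2-2)}{s^6(s^2-1)^4(s^2-4)^2}.$$

This follows by direct expansion, or from Borchardt's identity [3], which writes the left side as the determinant times the permanent of $((s+j+k)^{-1})$. The cubic $3x^3-12x^2+9x-2$ has discriminant $-216$. Hence the numerator has a root $s$ with $\operatorname{Im}s>0$. Put $\mu_k=-\mathbf i(s/2+k)$ for $k=-1,0,1$. Then $\mu\in\mathbb H^3$ and $G(\mu)$ is singular.

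A principal $2\times2$ minor vanishes only if $(\mu_j+\mu_k)^2=\pm4\mu_j\mu_k$. This means $\mu_j=\mu_k$ or $\mu_j/\mu_k=-3\pm2\sqrt2<0$, and both are impossible. So a nonzero null vector $\alpha$ has no zero entry, and the kernel is one-dimensional.

Suppose that $\sum_k\alpha_k=0$. The function $\sum_k\alpha_k(z+\mu_k)^{-2}$ is then $O(|z|^{-3})$ at infinity, and it vanishes at the three points $\mu_k$. It is therefore a nonzero multiple of $\prod_k(z-\mu_k)(z+\mu_k)^{-2}$. Its residue at $-\mu_j$ is zero, which gives

$$\sum_k\frac1{\mu_j+\mu_k}+2\sum_{k\ne j}\frac1{\mu_k-\mu_j}=0.$$

Summing over $j$ yields $\sum_{j,k}(\mu_j+\mu_k)^{-1}=0$. This is impossible, since every term lies in $\mathbb H$.

*From $m$ to $m+1$.* Let $\mu,\alpha$ be as asserted. For $\mu'\in\mathbb H^m$ and $L>0$, the Schur complement of the last diagonal entry of $G((\mu',L))$ is

$$G_L(\mu')=G(\mu')-(2L)^dhh^\top,\qquad h_k=(L+\mu_k')^{-d}.$$

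It converges locally uniformly to $G(\mu')$ as $L\to\infty$. The holomorphic function $\det G$ is not identically zero, so it is not identically zero on some complex line through $\mu$. Hurwitz's theorem on this line gives points $\mu^L\to\mu$ with $\det G_L(\mu^L)=0$.

For large $L$, the matrix $G_L(\mu^L)$ has rank $m-1$ and a null vector $\alpha^L\to\alpha$. The kernel of $G((\mu^L,L))$ is spanned by $(\alpha^L,-(2L)^dh^\top\alpha^L)$. The last entry of this vector tends to $-2^d\sum_k\alpha_k$, and the sum of its entries tends to $(1-2^d)\sum_k\alpha_k$. Both limits are nonzero. ∎

**Theorem 3.2.** *Let $p$ be even, with $p\ge4$ if $d\ge3$ and $p\ge6$ if $d=2$. There are an admissible $a$ of degree $p$ and linearly independent real polynomials $u,v$ such that*

$$\theta_\phi=(u\cos\phi+v\sin\phi,\ a,\dots,a)$$

*is a regular CARMA$(p,p-1)$ parameter for all but two $\phi\in[0,2\pi)$. All these parameters have the same variogram on $\mathbb R_+^d$, and hence on every principal axis.*

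**Proof.** Take $\mu,\alpha$ from Lemma 3.1 with $m=p/2$. Replacing $\mu$ by $\zeta\mu$, with $|\zeta|=1$ and $\zeta$ near $1$, preserves the conclusion of that lemma. It changes

$$\beta_j:=\sum_k\bar\alpha_k(\mu_j+\bar\mu_k)^{-d}\qquad\text{into}\qquad\zeta^d\sum_k\bar\alpha_k(\zeta^2\mu_j+\bar\mu_k)^{-d}.$$

The rational function $\sum_k\bar\alpha_k(z+\bar\mu_k)^{-d}$ is not identically zero. By avoiding finitely many $\zeta$, we may thus assume that all $\beta_j\ne0$ and that the $p$ numbers $\mu_k,\bar\mu_k$ are distinct.

Let $a=\prod_k(z+\mu_k)(z+\bar\mu_k)$ and $c=(e^{-\mathbf i\phi}\alpha,\,e^{\mathbf i\phi}\bar\alpha)$. By Remark 2.5(1), $c$ defines a real polynomial $u\cos\phi+v\sin\phi$, with $u,v$ linearly independent. Its coefficient of $z^{p-1}$ is $2\operatorname{Re}(e^{-\mathbf i\phi}\sum_k\alpha_k)$, which vanishes for exactly two values of $\phi$. By (2.3),

$$d_i^*(-\mu_j)=e^{-2\mathbf i\phi}\alpha_j\,(G(\mu)\alpha)_j+\alpha_j\beta_j=\alpha_j\beta_j\ne0,$$

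and $d_i^*(-\bar\mu_j)$ is the complex conjugate of this number. None of these coefficients depends on $\phi$. Parts (2) and (3) of Remark 2.5 complete the proof. ∎

**Example 3.3** Let $d=3$ and $\Delta\le1$. For $0<\phi<\pi/2$, the CARMA$(4,3)$ parameters

$$a_1=a_2=a_3=z^4+2z^3+6z^2+2z+1,\qquad b_\phi=(1+z+4z^2)\cos\phi+\sqrt3\,(z^2+z^3)\sin\phi$$

are regular and have the same axial variogram.

To check this, let $f(z)=z^2+(1+\mathbf i\sqrt3)z+1=(z+\sigma)(z+\sigma^{-1})$ and $H(z)=(1+\mathbf i\sqrt3z)/f(z)$. On the real line, $a_1=|f|^2$ and $b_\phi/a_1=\operatorname{Re}(e^{-\mathbf i\phi}H)$. Moreover,

$$H''(z)=2\mathbf i\sqrt3\,(z+1)f(-z)/f(z)^3.$$

So the residues of $H$ form a null vector of $G((\sigma,\sigma^{-1}))$, which is a multiple of $(\sigma^3,1)^\top$. Both $\beta_1$ and $\beta_2$ are nonzero multiples of $(2\operatorname{Re}\sigma)^{-3}+(1+|\sigma|^2)^{-3}>0$. Finally, $|\sigma^{\pm1}|\le1+\sqrt2<\pi$.

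With $r=\sqrt3\tan\phi>0$, the polynomial $b_\phi$ is proportional to $rz^3+(4+r)z^2+z+1$. By the Routh–Hurwitz criterion, all its roots have negative real parts. The whole family therefore satisfies the classical invertibility condition.

**Remark 3.4** Theorem 3.2 contradicts Theorem 4.6 of [7]. The proof there applies Bézout's theorem to the quadratic equations for $b$. This bounds the number of isolated solutions, but does not exclude curves of solutions. Proposition 4.7 below gives a hypothesis under which the argument is valid.

## 4 Identifiability of CARMA random fields on $\mathbb R^2$

In this section $d=2$ and $1\le q<p$. The autocovariance is linear in $bb^\top$. For a real symmetric matrix $K$, let $\gamma_K$ be the function obtained by putting $K$ in place of $bb^\top$. If $b=u+v$ and $\tilde b=u-v$, then

$$\gamma-\tilde\gamma=2\gamma_{u\odot v},$$

and $\tilde b\ne\pm b$ means that $u,v\ne0$. This passage to a bilinear problem is standard in phase retrieval (see Wang and Xu [11]). Our bilinear problem is governed by the commutative product

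$$(u\star v)(z)=u(0)v(0)+\int_0^z\big(u'(s)v(-s)+v'(s)u(-s)\big)\,\mathrm ds.$$

**Lemma 4.1.** *For polynomials $u,v,a,x$, the following hold.*

1. *If $u,v\ne0$, then $u\star v\neq0$ and $\deg(u\star v)=\deg u+\deg v$. Also $u\star1=u$, and $u(-\,\cdot)\star v(-\,\cdot)=(u\star v)(-\,\cdot)$.*
2. *We have $(u\star v)(z)+(u\star v)(-z)=u(z)v(-z)+v(z)u(-z)$.*
3. *The polynomial $a\odot x-u\odot v$ is divisible by $(z+w)^2$ if and only if $a\star x=u\star v$.*

**Proof.** We have $1\star1=1$ and, for $j+k>0$,

$$z^j\star z^k=\frac{(-1)^kj+(-1)^jk}{j+k}\,z^{j+k}.\tag{4.1}$$

The numerator is $\pm(j+k)$ if $j,k$ have the same parity, and $\pm(j-k)$ otherwise. It is never zero, and (1) follows.

Let $F=u\star v$ and $D=u\odot v-F(z)-F(w)$. By the definition of $F$, the derivative $\partial_zD$ vanishes on the line $w=-z$. By symmetry, so does $\partial_wD$. As $D(0,0)=0$, we conclude that $(z+w)^2$ divides $D$. This gives (2). It also gives (3), because $(z+w)^2$ divides a polynomial $F(z)+F(w)$ only if $F=0$. ∎

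Put $\nu(\mathrm d\omega)=(2\pi)^{-1}|a_2(\mathbf i\omega)|^{-2}\mathrm d\omega$, and define $m\in\mathbb R^{p-1}$ by

$$m_j=\int_{\mathbb R}a_1(\mathbf i\omega)(-\mathbf i\omega)^j\,\nu(\mathrm d\omega),\qquad j=0,\dots,p-2.$$

**Lemma 4.2.** *Let $a_1,a_2$ be admissible of degree $p$, and let $K\in\mathbb R^{p\times p}$ be symmetric.*

1. *The function $\gamma_K$ vanishes on the second axis if and only if*
$$a_1\odot x-K=(z+w)^2Z(z,w)\tag{4.2}$$
*for some real polynomials $x,Z$ with $\deg x<p$.*
2. *In that case $Z=\sum_{j,k=0}^{p-2}Z_{jk}z^jw^k$ is symmetric, and $\gamma_K$ vanishes on the first axis if and only if $(Z_{jk})\,m=0$.*
3. *We have $m=0$ if and only if*
$$a_1(z)\in\operatorname{span}\{a_2(z),a_2(-z)\}.\tag{4.3}$$

**Proof.** Let

$$X=\int_0^\infty e^{A_1^\top s}Ke^{A_1s}\,\mathrm ds,\qquad P=\int_0^\infty e^{A_2s}\mathbf e_p\mathbf e_p^\top e^{A_2^\top s}\,\mathrm ds.$$

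Then $\gamma_K(\tau\mathbf e_i)=\operatorname{tr}(Xe^{A_i\tau}P)$ for $\tau\ge0$ and $i=1,2$. By (2.1), the Lyapunov equation $A_1^\top X+XA_1=-K$ reads

$$a_1\odot x_0-K=(z+w)X(z,w),\qquad x_0(z)=\mathbf e_p^\top X\xi(z).\tag{4.4}$$

Since $(zI-A_2)^{-1}\mathbf e_p=\xi(z)/a_2(z)$, Plancherel's theorem gives

$$e^{A_2\tau}P=\int e^{\mathbf i\omega\tau}\xi(\mathbf i\omega)\xi(-\mathbf i\omega)^\top\nu(\mathrm d\omega),\qquad\tau\ge0.$$

(1) It follows that $\gamma_K(\tau\mathbf e_2)=\int e^{\mathbf i\omega\tau}X(-\mathbf i\omega,\mathbf i\omega)\,\nu(\mathrm d\omega)$, and both sides are even in $\tau$. This function vanishes identically exactly when $X=(z+w)Z$ for a polynomial $Z$. In that case (4.4) gives (4.2).

Conversely, suppose that (4.2) holds. Subtracting (4.4) and setting $w=-z$, we find

$$a_1(z)\,(x-x_0)(-z)=-a_1(-z)\,(x-x_0)(z).$$

The polynomials $a_1(z)$ and $a_1(-z)$ are coprime, and $\deg(x-x_0)<p$. Hence $x=x_0$ and $X=(z+w)Z$.

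(2) The form of $Z$ follows from $X=(z+w)Z$. Lagrange interpolation at the roots $\lambda$ of $a_1$ gives

$$e^{A_1\tau}\xi(z)=\sum_\lambda e^{\lambda\tau}\frac{a_1(z)}{(z-\lambda)a_1'(\lambda)}\,\xi(\lambda).$$

Using $X(-\mathbf i\omega,\lambda)=(\lambda-\mathbf i\omega)Z(-\mathbf i\omega,\lambda)$, we obtain for $\tau\geq0$ that

$$\gamma_K(\tau\mathbf e_1)=-\sum_\lambda\frac{e^{\lambda\tau}}{a_1'(\lambda)}\sum_{j,k}Z_{jk}m_j\lambda^k.$$

The inner sum is a polynomial in $\lambda$ of degree at most $p-2$. It vanishes at all $p$ roots exactly when $(Z_{jk})m=0$.

(3) Regard $m$ as a linear function of $a_1$ on the real polynomials of degree at most $p$. On those of degree at most $p-2$ it is given by a Gram matrix in $L^2(\nu)$. It therefore has rank $p-1$ and a two-dimensional kernel. By Cauchy's theorem, this kernel contains the linearly independent polynomials $a_2(z)$ and $a_2(-z)$. ∎

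Combining the two lemmas, $u+v$ and $u-v$ have the same covariance on the second axis if and only if

$$u\star v=a_1\star x\qquad\text{for some real }x\text{ with }\deg x<p.\tag{4.5}$$

To solve this equation we need a factorization result for $\star$.

**Lemma 4.3.** *Let $F$ be a real polynomial of degree $2q$ with $F(s)+F(-s)>0$ for all real $s$. Then $F=u\star v$ for real polynomials $u,v$ of degree $q$ such that $uv'-u'v$ has no real zero.*

**Proof.** Let $E$ be the even part of $F$, with leading coefficient $E_{2q}$. Fix $\ell\in\mathbb C$ with $(-1)^q\ell^2=2\mathbf iE_{2q}$. Let $C$ be a real even polynomial of degree at most $2q-2$. Then $C+2\mathbf iE$ is even and has no real zero. Hence

$$C(z)+2\mathbf iE(z)=W_C(z)W_C(-z)$$

for a unique polynomial $W_C$ of degree $q$ with leading coefficient $\ell$ and all zeros in the upper half-plane. It depends continuously on $C$.

Write $W_C=u+\mathbf iv$ with $u,v$ real. Since $\ell^2$ is purely imaginary, the leading coefficients of $u$ and $v$ both have modulus $|\ell|/\sqrt2$. On the real line, $uv'-u'v=|W_C|^2\operatorname{Im}(W_C'/W_C)>0$. By Lemma 4.1(2), the even part of $u\star v$ is $E$. Let $T(C)$ be its odd part. This defines a continuous map $T:\mathbb R^q\to\mathbb R^q$, and it remains to show that $T$ is onto.

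The map $T$ is odd. Indeed, $\mathbf i\overline{W_C(-\bar z)}=v(-z)+\mathbf iu(-z)$ has its zeros in the upper half-plane and factorizes $-C+2\mathbf iE$. It therefore equals $\pm W_{-C}$, and Lemma 4.1(1) gives $T(-C)=-T(C)$.

The map $T$ is proper. By Lemma 4.1(1) and compactness, $\|u\star v\|\ge\epsilon\|u\|\|v\|$ for some $\epsilon>0$. Both $\|u\|$ and $\|v\|$ are bounded below. So a bound on $T(C)$ bounds $u$, $v$ and $C$.

Borsuk's theorem [5, §4] states that a continuous odd map on a ball centered at zero, with no zero on the boundary, has odd Brouwer degree. Given a target $O$, choose a ball on whose boundary $\|T\|>\|O\|$. The degree of $T$ at $O$ equals its degree at $0$, so $O$ is attained. ∎

Call $(a_1,a_2)$ *ambiguous* if two polynomials $b$ and $\tilde b\ne\pm b$ of degree $q$ give the same variogram on both axes.

**Theorem 4.4.** *Let $d=2$ and $1\le q<p$, and let $a_1,a_2$ be admissible of degree $p$.*

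1. *If $p\ge2q+1$, the pair is not ambiguous. Given the pair, the second axis alone determines $\pm b$.*
2. *If $p\le2q$ and (4.3) holds, the pair is ambiguous. This includes every pair with $a_1=a_2$.*
3. *If $p=2q$, the pair is ambiguous only if (4.3) holds.*

*Moreover, $(p,q)$ is axially identifiable on $\mathbb R^2$ if and only if $p\ge2q+1$.*

**Proof.** (1) If (4.5) holds with $u,v\ne0$, then $x\ne0$, and

$$2q\ge\deg u+\deg v=p+\deg x\ge p.\tag{4.6}$$

(2) Let $n=2q-p$ and $x(z)=1+(-z)^n$. Then $\deg x=n<p$, and $F=a_1\star x$ has degree $2q$. By Lemma 4.1(2), $F$ has the same even part as $a_1(z)(1+z^n)$. This even part is positive on $\mathbb R$, because admissible polynomials have positive coefficients.

Take $u,v$ from Lemma 4.3. Then (4.5) holds and $m=0$, so $\gamma_{u\odot v}$ vanishes on both axes. For all but finitely many real $r$, the polynomials $u+rv$ and $u-rv$ have degree $q$ and show that the pair is ambiguous.

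(3) Suppose that $\gamma_{u\odot v}$ vanishes on both axes, with $u,v\ne0$ of degree at most $q$. By (4.6), both have degree $q$ and $x$ is constant. After rescaling $v$, we may take $x=1$. Then $u\star v=a_1$, and (4.1) shows that the leading coefficients of $u$ and $v$ have product $(-1)^q$.

The left side of (4.2) is now $a_1(z)+a_1(w)-u\odot v$. It has total degree $2q$, and its top homogeneous part is $(z^q-(-w)^q)^2$. Hence $Z$ has total degree $p-2$ and top homogeneous part

$$\Big(\sum_{j=0}^{q-1}z^j(-w)^{q-1-j}\Big)^2.$$

Thus $Z_{jk}=0$ for $j+k>p-2$, and $Z_{jk}\ne0$ for $j+k=p-2$. The matrix $(Z_{jk})$ is invertible, so Lemma 4.2 gives $m=0$ and (4.3).

In the last assertion, sufficiency follows from (1) and Lemma 2.3. For necessity, apply the construction in (2) to $a_1=a_2=a$ with real roots $-\mu_j$. Since $uv'-u'v$ has no real zero, $u$ and $v$ do not both vanish at $-\mu_j$. For the same reason, $(u/a)'$ and $(v/a)'$ do not both vanish at $\mu_j$. By (2.3), the parameters $(u\pm rv,a,a)$ are regular for all but finitely many $r$. ∎

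**Remark 4.5** Condition (4.3) says that the even parts of $a_1,a_2$ are proportional, and so are their odd parts. For $p=2$ it becomes $\det A_1=\det A_2$. Propositions 4.7 and 4.9 of [7] are thus the first cases of parts (3) and (1), respectively.

**Example 4.6** We settle the CARMA$(3,2)$ case. Write $a_2=z^3+r_1z^2+r_2z+r_3$. The pair $(a_1,a_2)$ is ambiguous if and only if the roots of $a_1$ can be labeled $\lambda,\lambda',\lambda''$, with $\lambda$ real, so that

$$r_1\lambda^2\lambda'\lambda''=r_3\,(r_2+\lambda^2-\lambda'\lambda'').\tag{4.7}$$

To prove this, first let $m\ne0$. By Lemma 4.2, $\gamma_K$ vanishes on both axes exactly when $X$ is a multiple of $(z+w)y(z)y(w)$, where $y(z)=m_0z-m_1$. Since $K\mapsto X$ is bijective, these matrices $K$ form a line. By (4.2), a generator satisfies

$$K(\lambda_j,\lambda_k)=-(\lambda_j+\lambda_k)^2\,y(\lambda_j)y(\lambda_k)$$

at the roots of $a_1$. The $3\times3$ matrix $((\lambda_j+\lambda_k)^2)$ is invertible, by a Vandermonde factorization. So $K$ has rank at most two, as ambiguity requires, exactly when $m_1=\lambda m_0$ for a root $\lambda$. Such a root is real.

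In that case $K$ is indefinite, since $\gamma_K(0)=0$ and every $b\ne0$ gives a positive variance. Hence $K=u\odot v$ with $u,v\neq0$. By (4.6), one of $u,v$ has degree two, so the pair is ambiguous.

If $m=0$, the pair is ambiguous by Theorem 4.4(2), and $m_1=\lambda m_0$ holds trivially. Finally,

$$m_1-\lambda m_0=\int(\omega^2+\lambda^2)(\lambda'\lambda''-\omega^2)\,\nu(\mathrm d\omega).$$

Lemma 4.2(3), applied with $a_2$ in place of $a_1$, shows that the moments of $\nu$ of orders $0,2,4$ are proportional to $r_1,r_3,r_2r_3$. This gives (4.7).

We close the section with a valid form of the Bézout bound. The convexity argument in its second part is familiar from matrix scaling (cf. Marshall and Olkin [8]).

**Proposition 4.7.** *Let $d=2$. If $\theta$ is regular and $a_1$ has only real roots, then at most $2^{q+1}$ regular parameters of the same order generate $S(\theta)$. For $q=p-1$, this number is attained for every $p\ge2$.*

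**Proof.** Lemma 2.3 fixes $a_1$ and $a_2$. Condition (4.5) does not involve $a_2$. Hence all competing polynomials $b$ give the same values to the quadratic forms $c_j(Gc)_j$ of the pair $(a_1,a_1)$.

These forms have no common zero $c\in\mathbb C^p\setminus\{0\}$. Indeed, such a zero with support $J$ would satisfy $G_{JJ}c_J=0$, whereas $G_{JJ}$ is real and positive definite. Therefore $q+1$ generic linear combinations of the equations for $b\in\mathbb C^{q+1}$ have no solution at infinity. Their solution set is finite, and Bézout's theorem [6, Lecture 18] bounds its size by $2^{q+1}$.

For sharpness, let $a_1=a_2$ have real roots. Choose $\delta\in(0,\infty)^p$ outside the image of the hyperplane $\sum_kc_k=0$ under $c\mapsto(c_j(Gc)_j)_j$. This is possible because the image is a null set. On each open orthant, the function

$$\tfrac12c^\top Gc-\sum_j\delta_j\log|c_j|$$

tends to infinity at the boundary and at infinity. Its minimizer satisfies $c_j(Gc)_j=\delta_j$ for all $j$. The $2^p$ orthants thus give $2^p$ regular parameters of order $(p,p-1)$ with the same ordinates. ∎

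## 5 Non-identifiability in higher dimensions

We now allow any $d\ge2$ and take $a_1=\dots=a_d=a=\prod_j(z+\mu_j)$. For real polynomials $u,v$, put

$$R(z)=u(-z)\,(v/a)^{(d-1)}(z)+v(-z)\,(u/a)^{(d-1)}(z).$$

If $\deg u,\deg v<p$ and $R(\mu_j)=0$ for all $j$, then (2.3) shows that $u+rv$ and $u-rv$ have the same axial variogram for every real $r$. Their coefficients $d_i^*$ are nonzero for all but finitely many $r$, provided that

$$\text{for each }j,\text{ some }f\in\{u,v\}\text{ satisfies }f(-\mu_j)\,(f/a)^{(d-1)}(\mu_j)\ne0.\tag{5.1}$$

We need solutions that survive small perturbations. We use the Brouwer degree, together with its homotopy invariance and its multiplicativity for Cartesian products (see [5, Chapter 1]).

**Definition 5.1** A *family of type $(p,k,l)$* consists of a compact box $Q\subset\mathbb R^p$ and the following data, depending continuously on the point of $Q$:

- distinct $\mu_1,\dots,\mu_p\in\mathbb H$, each of which is either real throughout $Q$ or conjugate to another one throughout $Q$;
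- real polynomials $u,v$ of degrees exactly $k,l$ that satisfy (5.1).

Let $\mathcal R:Q\to\mathbb R^p$ list $R(\mu_j)$ for each real $\mu_j$, and the real and imaginary parts of $R(\mu_j)$ for one member of each conjugate pair. We require that $\mathcal R$ has no zero on $\partial Q$ and has nonzero degree at $0$. By convention, $a=u=v=1$ is a family of type $(0,0,0)$.

Every family contains a point at which all $R(\mu_j)$ vanish. Since $Q$ is contractible, multiplying the $R(\mu_j)$ by continuous nonvanishing factors, real for real $\mu_j$, changes the degree at most in sign.

The next lemma adds one root at a much larger scale. Such separation of scales is a standard way of constructing real solutions of polynomial systems.

**Lemma 5.2.** *If a family of type $(p,k,l)$ exists with $k,l\le p$, then so do families of types $(p+1,k+1,l)$ and $(p+1,k,l+1)$.*

**Proof.** By symmetry it suffices to treat the first type. Replace $a$ by $a(z)(1+z/L)$ and $u$ by $u(z)(1+\eta z/L)$, where the new coordinate $\eta$ ranges over a compact interval $I$. The constant needed to make $a$ monic plays no role. As $L\to\infty$, the quantities $R(\mu_j)$ and those in (5.1) converge to their old values, uniformly on $Q\times I$.

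For the new point $\mu_{p+1}=L$, define

$$\varphi_j=\frac{\mathrm d^{d-1}}{\mathrm dz^{d-1}}\frac{z^{-j}}{1+z}\bigg|_{z=1},\qquad B_j=(-1)^j\varphi_{p-l}+(-1)^l\varphi_{p-j}.$$

Let $u_k,v_l$ be the old leading coefficients. Rescaling $z$ by $L$ gives, uniformly on $Q\times I$,

$$\frac{L^{d-1+p-k-l}}{u_kv_l}\,R(L)\longrightarrow B_k+\eta B_{k+1}.$$

By Leibniz's rule and $d\ge2$, the numbers $(-1)^{d-1}\varphi_j$, $j\ge0$, are positive and strictly increasing. Hence $B_j\ne0$ for $0\le j\le p$: its two terms have equal signs if $j-l$ is even, and different moduli otherwise. Since $\varphi_{-1}=-\varphi_0$, the two terms of $B_{p+1}$ have different moduli if $l<p$ and are equal if $l=p$. So $B_{p+1}\ne0$ as well.

Choose $I$ centered at $-B_k/B_{k+1}$ and not containing $0$. The limit map on $Q\times I$ is the Cartesian product of $\mathcal R$ with an affine function that changes sign on $I$. It has nonzero degree, and so does the new map for large $L$. Condition (5.1) holds at $L$ with $f=v$, because $\varphi_{p-l}\ne0$. ∎

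To go beyond $p=2q$, we need starting families in which $p$ exceeds $k+l$.

**Lemma 5.3.**

1. *For every $d\ge4$ there is a family of type $(2,1,0)$.*
2. *There is an absolute constant $\kappa>0$ such that a family of type $(m+2,1,0)$ exists whenever $m\geq0$ and $m+1\le\kappa d$.*

**Proof.** In both parts we take $u=z+y$ and $v=1$, and two of the points $\mu_j$ are $\mu=1+\mathbf it$ and $\bar\mu$, with $t>0$. Up to a nonzero constant,

$$R(z)=\sum_k\frac{2y-z-\mu_k}{a'(-\mu_k)\,(z+\mu_k)^d}.\tag{5.2}$$

(1) Here $R(\mu)$ is a nonvanishing multiple of

$$\Phi(y,t)=(y-1)(\mu^d-1)+\mathbf it.$$

With $t=\tan\vartheta$, we have $\operatorname{Re}\mu^d=\cos(d\vartheta)/\cos^d\vartheta$. Its derivative in $\vartheta$ is $-d\sin((d-1)\vartheta)/\cos^{d+1}\vartheta$, which is positive on $(3\pi/(2d),2\pi/d)$. On this interval, $\operatorname{Re}\mu^d$ increases from $0$ to a limit in $(1,\infty]$, and $\operatorname{Im}\mu^d<0$.

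Take the value of $t$ with $\operatorname{Re}\mu^d=1$, and put $y=1-t/\operatorname{Im}\mu^d$. At this point $\Phi=0$ and

$$\partial_y\operatorname{Re}\Phi=0,\qquad\partial_y\operatorname{Im}\Phi\ne0,\qquad\partial_t\operatorname{Re}\Phi\ne0.$$

The zero is nondegenerate, so the degree on a small box around it is $\pm1$. Condition (5.1) holds with $f=1$, because $(1/a)^{(d-1)}(\mu)$ is a nonzero multiple of $\mu^d-1$.

(2) It suffices to treat large $d$, since decreasing $\kappa$ makes the statement void for the other dimensions. Let the remaining points be distinct reals $x_1,\dots,x_m\in[6,7]$, and set

$$t\in[1,2],\qquad y=1+\eta t|\mu|^{-d},\qquad\eta\in[-2,2].$$

All error terms below are uniform in these variables and in $m\le d/10$, as $d\to\infty$. Put $\rho=\prod_l(x_l-\mu)$ and $\arg\rho=\sum_l\arg(x_l-\mu)$. Then $a'(-\mu)=-2\mathbf it\rho$ and $|\rho|\le7^m$.

*The terms of the real points are negligible.* Let $z\in\{\mu,x_1,\dots,x_m\}$. The terms of (5.2) belonging to $x_1,\dots,x_m$ add up to

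$$\frac1{2\pi\mathbf i}\oint_{|w+13/2|=3/2}\frac{2y-z+w}{a(w)(z-w)^d}\,\mathrm dw.$$

On this circle, $|a(w)|\ge1$ and $|z-w|\ge\operatorname{Re}z+5\ge\frac43|z+\mu|$. Since $\frac34\cdot7^{1/10}<1$, the integral is $o(|\rho|^{-1}|z+\mu|^{-d})$.

*The two remaining terms oscillate.* Evaluating them, we find

$$\mathbf i\bar\rho\,|2\mu|^dR(\mu)=\eta+\sin\chi_0+\mathbf i\cos\chi_0+o(1),\tag{5.3}$$

$$-\frac{t\,|\rho|\,|x_l+\mu|^d}{|x_l-\bar\mu|}\,R(x_l)=\sin\chi_l+o(1),\qquad l=1,\dots,m,\tag{5.4}$$

where

$$\chi_0=d\arg\mu+2\arg\rho,\qquad\chi_l=d\arg(x_l+\mu)+\arg\rho-\arg(x_l-\bar\mu).$$

*Choice of the box.* We use the coordinates $\vartheta_0=\arg\mu$ and $\vartheta_l=\arg(x_l+\mu)$, so that $t=\tan\vartheta_0$ and $x_l=\tan\vartheta_0\cot\vartheta_l-1$. Consider a cube centered at $\vartheta_0=\arctan\frac32$, $\vartheta_l=\arctan\frac15$. If its radius is a small absolute constant, then $t\in[1,2]$ and $x_l\in[6,7]$ throughout the cube. There we have

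$$\chi_l=d\vartheta_l+\delta_l(\vartheta),\qquad l=0,\dots,m,$$

where $\delta_l$ has Lipschitz constant at most $C(m+1)$ in the maximum norm, with $C$ absolute.

Put $\vartheta_0^*=\arctan\frac32$ and $\vartheta_l^*=\arctan\frac15+10l/d$ for $l\ge1$. Choose $\hat\vartheta_l$ within $\pi/(2d)$ of $\vartheta_l^*$ so that $\hat\chi_l=d\hat\vartheta_l+\delta_l(\vartheta^*)$ is a zero of the cosine for $l=0$, and of the sine for $l\ge1$. Let

$$Q=\big\{(\eta,\vartheta):\ |\eta|\le2,\ \ |\vartheta_l-\hat\vartheta_l|\le1/(20d)\text{ for }l=0,\dots,m\big\}.$$

On $Q$, the vector $\vartheta$ is within $2/d$ of $\vartheta^*$, so the $x_l$ are distinct. If $\kappa$ is small enough, then $\vartheta$ stays in the cube and $|\delta_l(\vartheta)-\delta_l(\vartheta^*)|\le2C\kappa\le1/40$. Hence $|\chi_l-\hat\chi_l|\le3/40$ on $Q$. On the two faces belonging to $\vartheta_l$, the difference $\chi_l-\hat\chi_l$ has opposite signs and modulus at least $1/40$.

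For large $d$, the real part of (5.3) therefore has opposite strict signs on the two faces of $\eta$. The same holds for its imaginary part on the faces of $\vartheta_0$, and for (5.4) on the faces of $\vartheta_l$. A linear homotopy to a diagonal affine map shows that the degree is $\pm1$.

*Condition (5.1).* We take $f=1$. Up to a constant, $(1/a)^{(d-1)}$ is the sum (5.2) with all numerators replaced by $1$, and the same contour estimate applies. At $z=\mu$, the term belonging to $\bar\mu$ dominates. At $z=x_l$, the sum is a nonzero multiple of

$$\sin\big(\chi_l+\arg(x_l-\bar\mu)\big)+o(1).$$

This is nonzero for large $d$, because $\arg(x_l-\bar\mu)\in[0.16,0.39]$ and $\chi_l$ is within $3/40$ of $\pi\mathbb Z$. ∎

**Theorem 5.4.** *There is an absolute constant $\kappa>0$ with the following property. Let $d\ge2$ and $1\le q<p$. The order $(p,q)$ is not axially identifiable on $\mathbb R^d$ if*

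$$p\le2q+\kappa d,\qquad\text{or if}\qquad d\ge4\ \text{ and }\ p\le2q+1.$$

*In both cases there are regular parameters $(b,a,\dots,a)$ and $(\tilde b,a,\dots,a)$ of this order, with $\tilde b\ne\pm b$, whose variograms agree on all of $\mathbb R_+^d$.*

**Proof.** If $p\le2q$, repeated use of Lemma 5.2 leads from type $(0,0,0)$ to type $(p,q,p-q)$. Otherwise put $m=p-2q-1\ge0$. Under either hypothesis, Lemma 5.3 provides a family of type $(m+2,1,0)$. Then $2q-1$ applications of Lemma 5.2 lead to type $(p,q,q)$.

In each case choose a zero of $\mathcal R$, and put $b=u+rv$ and $\tilde b=u-rv$. For all but finitely many real $r$, both polynomials have degree $q$, all their coefficients $d_i^*$ are nonzero, and $\tilde b\ne\pm b$. The coefficients $d_i^*$ of $b$ and $\tilde b$ agree by (2.3). Parts (2) and (3) of Remark 2.5 complete the proof. ∎

**Remark 5.5** In particular, the CARMA$(3,1)$ result of [7] does not extend to any dimension $d\ge4$. For $d\ge3$ and $q\ge1$, we do not know whether $(p,q)$ is axially identifiable for all large $p$. Nor do we know whether the planar threshold $p\ge2q+1$ remains sufficient on $\mathbb R^3$.
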